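# The information cost of Maxwell's demon in a long signalling cascade

Claude

*Autonomous unpublished manuscript*

**Ito and Sagawa bounded the robustness of a biochemical feedback loop by the single-time-step transfer entropy from the regulated variable to a memory. Here we determine how far this bound can be improved when the feedback passes through $n$ stages in series, in the stationary state and for large $n$. We consider Markov jump stages with arbitrary rates, whose number of states and output amplitude grow more slowly than any power of $n$. We prove that a fixed positive robustness requires a mean transfer entropy per stage proportional to $\ln n$, whereas the second law requires only a constant. We find the exact coefficient and construct cascades that attain it asymptotically. Regular one-variable Langevin stages with the same amplitude bound need at least half as much, and linear ones need an amount of order $n$ per stage.**

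A feedback controller can reduce fluctuations only by acquiring information about them. Ito and Sagawa [1] made this quantitative for a model of *E. coli* chemotaxis, in which a kinase is regulated by one memory variable. They showed that the robustness of the kinase is bounded by the transfer entropy [2] to the memory. They compared this inequality with Shannon's noisy-channel theorem, and remarked that their approach extends to larger signalling networks.

Later work compared the transfer entropy with other measures of information flow [3,4]. Leighton *et al.* [6] recently obtained a nonlinear improvement, related to an earlier limit on molecular noise suppression [5]. In the units used below, it says that robustness $r$ needs an information rate of at least $r/(1-r)$. This bound treats the controller as a single unit. Applied to a link of a cascade, it demands the same rate however long the cascade is.

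Losses along cascades have been studied for biochemical networks [5,7] and for linear Gaussian relays [8]. The closest result to ours is due to Polyanskiy and Wu [9]. They proved that the best squared correlation with a single Gaussian message, sent through $n$ power-limited Gaussian relays, is of order $\ln\ln n/\ln n$. Their relays act in a prescribed order, with no deadline, through a given noisy channel. In a signalling loop the kinetics can be chosen freely and copying can be free of errors, but a late message is useless and the stages share no clock. The cost of asynchrony has been studied for a single link [10].

In this article, we find the asymptotically exact relation between robustness and transfer entropy for long loops of jump stages, under the restrictions above. The limiting curve is known from event-triggered sampling [11,12], where messages are discrete and counted by assumption. Our main result is that a constraint on transfer entropy forces this curve on every such cascade, at a price of exactly $\ln n$ nats per message and per stage.

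## Results

**Model.** We keep the kinase equation of Ref. [1], with constant ligand level, relaxation time $\tau^a$ and noise intensity $T^a$. Measuring time in units of $\tau^a$ and activity in units of $\sqrt{\tau^aT^a}$, we have

$$
da_t=-(a_t-u_t)\,dt+\sqrt2\,dW_t,\qquad u_t=\bar a(m^n_t). \tag{1}
$$

The memory is replaced by a chain,

$$
a=m^0\to m^1\to\cdots\to m^n\to a .
$$

Each stage has its own independent noise and is driven only by its predecessor. A *jump stage* $j$ has finitely many states and jumps from $m^j$ to $y$ at a rate $w_j(y|m^j,m^{j-1})$. The rates of each loop are bounded, but may depend on $j$ and $n$ in any way. The loop is always in a stationary state, with law $P$ and average $\langle\cdots\rangle$.

**Robustness and information flow.** The robustness $J^a$ of Ref. [1] becomes

$$
r:=\frac{\tau^aJ^a}{T^a}=1-\langle(a-u)^2\rangle .
$$

Thus $r>0$ means that the loop acts as a demon. As in Ref. [1], the transfer entropy rate $\mathcal T_j$ of link $j$ is the mutual information between $m^{j-1}_t$ and $m^j_{t+dt}$ given $m^j_t$, divided by $dt$. Explicitly [4],

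$$
\mathcal T_j=\Big\langle\sum_y w_j\ln\frac{w_j}{\bar w_j}\Big\rangle,\qquad \bar w_j:=\langle w_j\,|\,m^j\rangle .
$$

We constrain only the mean $\mathcal T:=n^{-1}\sum_j\mathcal T_j$. For $n=1$, the stationary inequality of Ref. [1] reads $r\le\mathcal T$.

**Coding theorem for cascades.** Define

$$
\Theta(b):=\int_0^b dy\;e^{y^2/2}\int_0^y dz\;e^{-z^2/2}.
$$

This is the mean time that $a-u$ takes to go from $0$ to $\pm b$ when $u$ is held fixed. For $\lambda>0$, put

$$
R(\lambda):=\frac{\lambda b^2}{2},\qquad\text{where }\lambda\,\Theta(b)=1 . \tag{2}
$$

The function $R$ increases continuously from $0$ to $1$. It satisfies $R\sim\lambda\ln(1/\lambda)$ as $\lambda\to0$, and $1-R\sim1/(3\lambda)$ as $\lambda\to\infty$.

Throughout, we fix a sequence $q_n\to\infty$ with $\ln q_n/\ln n\to0$.

**Theorem 1.** *Let $r_n(\lambda)$ be the supremum of $r$ over stationary loops of $n$ jump stages, with at most $q_n$ states per stage, $|\bar a|\le q_n$ and $\mathcal T\le\lambda\ln n$. For every $\lambda>0$,*

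$$
\lim_{n\to\infty}r_n(\lambda)=R(\lambda).
$$

In particular, $\mathcal T=o(\ln n)$ implies $\limsup r\le0$ in this class. No fixed information rate per stage can sustain a demon in an arbitrarily long loop. Halving the mean square error requires $\mathcal T\simeq0.286\ln n$ asymptotically, whereas the bounds of Refs. [1] and [6] require $1/2$ and $1$.

**Langevin cascades.** The memory in Ref. [1] is a continuous variable. After rescaling, a one-variable *Langevin stage* obeys

$$
dm^j=g_j(m^{j-1},m^j)\,dt+\sqrt2\,dW^j,\qquad 
\mathcal T_j=\tfrac14\langle(g_j-\bar g_j)^2\rangle,
$$

where $\bar g_j:=\langle g_j|m^j\rangle$. We call the loop *regular* under two conditions. The $g_j$ are smooth and Lipschitz. The stationary densities of single stages and adjacent pairs are smooth and positive, have finite Fisher information, and decay fast enough for integration by parts.

**Theorem 2.** *(a) Every sequence of regular stationary loops of $n$ Langevin stages with $|\bar a|\le q_n$ and $\mathcal T\le\lambda\ln n$ satisfies $\limsup r\le R(2\lambda)$.*

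*(b) Suppose instead that $\bar a$ and all $g_j$ are linear and the loop is stable. Then, for every $n$,*

$$
r\le\prod_{j=1}^n\frac{\mathcal T_j}{1+\mathcal T_j}\le\Big(\frac{\mathcal T}{1+\mathcal T}\Big)^n .
$$

Part (a) shows that the logarithm survives for continuous variables. Part (b) is the transfer-entropy counterpart of the known losses in linear cascades [5,7–9], and is included for comparison.

**Relation to Shannon's theory.** Shannon's theorem has a converse and a matching code, and Theorem 1 supplies both for robustness. The first stage of the optimal cascade reports only when the error reaches $\pm b$, and the other stages copy the report. To cross the loop in time, a report can spend a time of about $1/n$ at each stage. A stage that cannot foresee the report must learn its arrival time to this precision, which costs $\ln n$ nats.

Coding therefore matters in a long loop. By Theorem 2(b), linear transmission needs at least $(1+o(1))\,n/\ln(1/r)$ nats per stage and unit time.

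## Discussion

Transfer entropy continues to characterize robustness in long loops, but the relevant quantity is $\mathcal T/\ln n$, which plays the role of a frequency of messages.

Theorems 1 and 2(a) are asymptotic and give no numerical bound for a particular short pathway. They concern one-way chains and the single-time-step transfer entropy of Ref. [1], rather than its full-history version. Our optimal loop maximizes robustness without being required to adapt perfectly.

The limit on the number of states enters the converse only once, to prevent two adjacent stages from serving as a precise clock. We expect that sufficiently large stages can avoid the logarithm, but have not proved this. We also do not know the optimal coefficient for Langevin stages.

## Method

**Outline of the converse.** Let $\mathcal F_t$ be the history of the whole loop, and $\mathcal G^j_t$ that of stages $j,\dots,n$. The variable

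$$
x_t:=a_t-\int_{-\infty}^te^{-(t-s)}u_s\,ds
$$

obeys $dx=-x\,dt+\sqrt2\,dW$ and is standard Gaussian. We write $U_s$ for its semigroup and $\mathcal L=\partial_x^2-x\partial_x$ for its generator. Since $a_t-u_t-x_t$ is $\mathcal G^j_t$-measurable,

$$
\big\langle\operatorname{Var}(x_t|\mathcal G^j_t)\big\rangle\le1-r . \tag{3}
$$

The main step shows that, at some stage, observation improves a bounded bet on $x$ at a rate of at most $\lambda$.

**Lemma.** *Fix $h>0$ and a Lipschitz map $\psi:\mathbb R\to[0,1]^N$. Put $A^j_t:=\langle\psi(x_h)|\mathcal G^j_t\rangle$, and let $\max A$ denote the largest coordinate of $A$. For any sequence of loops as in Theorem 1 with $r\ge0$,*

$$
\limsup_{n\to\infty}\ \min_j\ \big\langle\max A^j_h-\max A^j_0\big\rangle\le\lambda h .
$$

Supplementary note 1 proves the Lemma. Supplementary note 2 balances this gain against the loss caused by noise. Supplementary note 3 constructs the optimal cascade, and Supplementary note 4 proves Theorem 2.

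**Standard inequalities.** Let $D$ denote relative entropy, $\|P-P'\|:=\sup_E|P(E)-P'(E)|$, and $d_H^2:=\int(\sqrt{dP}-\sqrt{dP'})^2$. For any event $E$, we use [15]

$$
\|P-P'\|^2\le d_H^2\le D(P\|P'),\qquad P'(E)\le2P(E)+2d_H^2, \tag{4}
$$

$$
P(E)\ln\frac1{P'(E)}\le D(P\|P')+\ln2 . \tag{5}
$$

Girsanov's theorem [16] gives $D(P\|P')$ per unit time when $P'$ is a modified dynamics with the same initial law. Changing a drift by $v$ contributes $\langle v^2\rangle/4$. Replacing rates $w$ by $w'$ contributes $\langle\sum_y[w\ln(w/w')-w+w']\rangle$.

## Supplementary information

### Supplementary note 1 | Proof of the Lemma

Fix an integer $B$ and $\epsilon>0$. Constants below may depend on $B,\epsilon,h,\psi,\lambda$, but not on $n$. We write $\langle Y;E\rangle$ for $\langle Y1_E\rangle$.

Divide $[0,h]$ into windows of length

$$
\delta:=h\big/\lceil n/(\ln n)^2\rceil .
$$

A nonnegative quantity attached to each window is *negligible* if its sum over all windows tends to zero.

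For fixed $t$, the sequence $A^j_t$ is a reverse martingale in $j$, so $\sum_j\langle|A^j_t-A^{j+1}_t|^2\rangle\le N$. Let $\eta_j$ be the average of the $j$th term over the right endpoints of the windows, with $\eta_n=0$. Averaging over disjoint blocks of $B+3$ stages gives a block $j,\dots,j+B+2$ with

$$
\sum_{i=j}^{j+B+2}(\mathcal T_i+n\eta_i)\le(B+3)(\lambda+o(1))\ln n . \tag{6}
$$

In this block, $\mathcal T_i=O(\ln n)$ and $\eta_i=o(\delta)$. We abbreviate $A_t:=A^j_t$ and $\mathcal G_t:=\mathcal G^j_t$.

**Step 1: opening the loop.** Consider a window $[t,t+\delta]$, and let $\omega_i$ be the path of $m^i$ in it. We use two modifications of $P$ within this window.

Under $P_i$, stage $i$ uses the rates $\bar w_i$. Then $D(P\|P_i)=\mathcal T_i\delta$.

Under $Q$, the term $u$ is deleted from (1). Thus $dQ=L\,dP$, with

$$
L=\exp\Big(-\frac1{\sqrt2}\int_t^{t+\delta}u\,dW-\frac14\int_t^{t+\delta}u^2ds\Big).
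$$

Under both $P$ and $P_i$, the $p$-norm of $L-1$ is $O(q_n\sqrt\delta)=n^{-1/2+o(1)}$ for each fixed $p$. The event $|L-1|>1/2$ therefore contributes $o(\delta)$, and every uniformly bounded $Y\ge0$ satisfies

$$
\langle Y\rangle_Q\le2\langle Y\rangle+o(\delta),\qquad\langle Y\rangle\le2\langle Y\rangle_Q+o(\delta). \tag{7}
$$

Under $Q$ and given $\mathcal F_t$, the paths $\omega_0,\omega_1,\dots,\omega_n$ form a Markov chain. Its kernel $K_i(\cdot|\omega_{i-1})$ depends on the past only through $m^i_t$. Put

$$
F_t:=U_{h-t}\psi(x_t),\qquad f_i:=\langle F_t|\mathcal G^i_{t+\delta}\rangle_Q .
$$

By the Markov property, $f_i$ depends only on $\mathcal G^i_t$ and $\omega_i$. We take versions of $f_i$ and $A^i_{t+\delta}$ that are defined everywhere and lie in $[0,1]^N$.

We claim that $\Delta:=A^i_{t+\delta}-f_i$ has $\langle|\Delta|^2\rangle=o(\delta)$ for every $i$ in the block. Define

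$$
X:=(F_{t+\delta}-f_i)-L(F_t-f_i)=(F_{t+\delta}-F_t)-(L-1)(F_t-f_i).
$$

Since $\Delta$ is $\mathcal G^i_{t+\delta}$-measurable, the first form gives $\langle X\cdot\Delta\rangle=\langle|\Delta|^2\rangle$. Under $P_i$, the increments of $W$ in the window are independent of $(\mathcal F_t,\omega_i,\dots,\omega_n)$. The second form therefore gives $\langle X\cdot\Delta\rangle_{P_i}=0$.

Because $\psi$ is Lipschitz, each fixed $p$-norm of $X$ is at most $n^{-1/2+o(1)}$ under both laws. The region $|X|>n^{-1/4}$ thus contributes $o(\delta)$ to both averages. Elsewhere we use

$$
|dP-dP_i|\le2\sqrt{dP}\,\big|\sqrt{dP}-\sqrt{dP_i}\big|+\big(\sqrt{dP}-\sqrt{dP_i}\big)^2
$$

and the Cauchy–Schwarz inequality. Subtracting the two averages yields

$$
\langle|\Delta|^2\rangle\le n^{-1/4}\Big(2d_H\langle|\Delta|^2\rangle^{1/2}+\sqrt N\,d_H^2\Big)+o(\delta),
$$

where $d_H^2=d_H^2(P,P_i)=O(\delta\ln n)$. This proves the claim, uniformly over windows.

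Together with $\eta_i=o(\delta)$ and (7), the claim shows that

$$
\langle|A_{t+\delta}-f_i|^2\rangle_Q\ \text{ is negligible for all $i$ in the block.} \tag{8}
$$

**Step 2: a link that is not hot fixes the posterior.** Let $\bar K_i$ be the law of $\omega_i$ with rates $\bar w_i$, started from $m^i_t$. For $j<i\le j+B+2$, call link $i$ *hot* on the event

$$
\mathsf H_i:=\big\{\|K_i(\cdot|\omega_{i-1})-\bar K_i\|>1/4\big\}.
$$

This event depends only on $\omega_{i-1}$ and $m^i_t$.

The laws $Q$ and $LP_i$ agree on $(\mathcal F_t,\omega_{i-1})$, and generate $\omega_i$ from $K_i$ and $\bar K_i$ respectively. By (4),

$$
\frac{Q(\mathsf H_i)}{16}\le d_H^2(Q,LP_i)=\int L\big(\sqrt{dP}-\sqrt{dP_i}\big)^2\le2\mathcal T_i\delta+o(\delta). \tag{9}
$$

Let $c_i$ be the coordinatewise lower median of $f_i$ when $\omega_i$ has law $\bar K_i$. It is $\mathcal G_t$-measurable.

Condition under $Q$ on $(\mathcal F_t,\omega_{i-1})$, which fixes $f_{i-1}$. Outside $\mathsf H_i$, each coordinate of $f_i$ is at least its median with probability at least $1/4$, and at most its median with probability at least $1/4$. The conditional mean of $|f_i-f_{i-1}|^2$ is then at least $|f_{i-1}-c_i|^2/4$. By (8),

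$$
\langle|A_{t+\delta}-c_i|^2;\mathsf H_i^c\rangle_Q\ \text{ is negligible.} \tag{10}
$$

We next compare $c_i$ with $c_{i+2}$, for $j<i\le j+B$. Call link $i$ *warm* if drawing $\omega_i$ from $\bar K_i$, and then $\omega_{i+1}$ from $K_{i+1}$, makes link $i+2$ hot with probability greater than $1/2$. This event, denoted $\mathsf W_i$, depends only on $m^i_t,m^{i+1}_t,m^{i+2}_t$.

Outside $\mathsf H_i$, the probability $Q(\mathsf H_{i+2}|\mathcal F_t,\omega_{i-1})$ is at least $1/4$ on $\mathsf W_i$, and at most $3/4$ off $\mathsf W_i$. The first fact gives $Q(\mathsf W_i)\le Q(\mathsf H_i)+4Q(\mathsf H_{i+2})$. With (7) and (9), all hot and warm events therefore satisfy

$$
P(\mathsf H_i),\ P(\mathsf W_i)=O(\delta\ln n). \tag{11}
$$

The second fact gives

$$
\langle|c_i-c_{i+2}|^2;\mathsf H_i^c\cap\mathsf W_i^c\rangle_Q\le4\langle|c_i-c_{i+2}|^2;\mathsf H_i^c\cap\mathsf H_{i+2}^c\rangle_Q, \tag{12}
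$$

and the right side is negligible by (10).

Now define

$$
\mathsf S_i:=\mathsf H_i\cup\bigcup_{j<k\le i-2}\mathsf W_k,\qquad
\mathsf C_i:=\mathsf S_i\cap\mathsf H_{i+2},\qquad
\mathsf E_i:=\mathsf W_i\setminus\bigcup_{j<k\le i-2}\mathsf W_k .
$$

The event $\mathsf S_i$ involves only stages up to $i$, and $\mathsf H_{i+2}$ involves only stages $i+1$ and $i+2$. We call $\mathsf C_i\in\mathcal G_{t+\delta}$ a *coincidence*. The exceptional event $\mathsf E_i$ belongs to $\mathcal G_t$. In each window it occurs for at most two values of $i$, namely the first warm index and its successor.

Outside $\mathsf C_i\cup\mathsf E_i$, either link $i+2$ is not hot, or link $i$ is neither hot nor warm. Hence (7), (10) and (12) show that

$$
\langle|A_{t+\delta}-c_{i+2}|^2;\mathsf C_i^c\cap\mathsf E_i^c\rangle\ \text{ is negligible.} \tag{13}
$$

**Step 3: a gain requires a coincidence.** Put

$$
\Phi(A):=\epsilon\ln\sum_{k=1}^Ne^{A_k/\epsilon},\qquad\Phi_*:=1+\epsilon\ln N .
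$$

This convex function satisfies $\max A\le\Phi(A)\le\max A+\epsilon\ln N$. Its tangent plane at $c$ is $\ell_c(A)=\theta\cdot A-\epsilon\sum_k\theta_k\ln\theta_k$, where $\theta=\nabla\Phi(c)$ is a probability vector. On the unit cube,

$$
0\le\ell_c(A)\le\Phi(A)\le\ell_c(A)+|A-c|^2/\epsilon .
$$

Take $c=c_{i+2}$. Since $A_t$ is a martingale and $\ell_c\ge0$,

$$
\langle\ell_c(A_{t+\delta})1_{\mathsf C_i^c}|\mathcal G_t\rangle\le\ell_c(A_t)\le\Phi(A_t).
$$

We use this outside $\mathsf E_i$. On $\mathsf E_i$ we use instead the full conditional gain $\gamma_t:=\langle\Phi(A_{t+\delta})|\mathcal G_t\rangle-\Phi(A_t)\ge0$. The result is

$$
\langle\Phi(A_{t+\delta})1_{\mathsf C_i^c}|\mathcal G_t\rangle\le\Phi(A_t)+\gamma_t1_{\mathsf E_i}+\xi_t ,
$$

where $\xi_t\ge0$ has negligible mean by (13).

Multiply by the indicator that $\mathsf C_i$ occurred in no earlier window, take averages, and sum over windows. If $\mathsf C_i^*$ is the event that $\mathsf C_i$ occurs in some window, we obtain

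$$
\langle\Phi(A_h)-\Phi(A_0)\rangle\le\Phi_*P(\mathsf C_i^*)+\sum_t\langle\gamma_t1_{\mathsf E_i}\rangle+o(1).
$$

Average over the $B$ values of $i$. Since $\sum_i1_{\mathsf E_i}\le2$ and $\sum_t\langle\gamma_t\rangle\le\Phi_*$,

$$
\langle\max A_h-\max A_0\rangle\le\frac{\Phi_*}{B}\Big(2+\sum_iP(\mathsf C_i^*)\Big)+\epsilon\ln N+o(1). \tag{14}
$$

**Step 4: a coincidence costs $\ln n$.** Fix $i$, and let $Y:=(m^{i+1},m^{i+2})$ have stationary law $\mu$. Define $\tilde P$ on all of $[0,h]$, with the same initial law as $P$, by two changes. The variable $a$ has no drift, and stage $i+1$ uses the rates $\langle w_{i+1}|Y\rangle$.

By Jensen's inequality, these rates cost no more relative entropy than $\bar w_{i+1}$. Since $r\ge0$,

$$
D(P\|\tilde P)\le h\,(\mathcal T_{i+1}+1/4). \tag{15}
$$

Under $\tilde P$, the pair $Y$ is an autonomous Markov chain. It is stationary with law $\mu$, because its mean fluxes are unchanged. Given the initial state, it is independent of $(a,m^1,\dots,m^i)$.

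Apply (15) to the first window alone. By (4) and (11), $\tilde P(\mathsf H_{i+2})=O(\delta\ln n)$ in that window, and by stationarity in every window. Conditioning on $Y_0=y$ multiplies a probability by at most $1/\mu(y)$, and $Y$ has at most $q_n^2$ states. Therefore

$$
\sum_y\mu(y)\max_{\text{windows}}\tilde P(\mathsf H_{i+2}|Y_0=y)\le q_n^2\,O(\delta\ln n)\le n^{-1+o(1)}. \tag{16}
$$

Let $E$ be the event that $\mathsf C_i^*$ occurs and $\mathsf S_i$ occurs in at most $(\ln n)^2$ windows. By (11) and Markov's inequality, $P(E)=P(\mathsf C_i^*)-o(1)$.

Under $\tilde P$, condition on the initial state and on the paths of $a,m^1,\dots,m^i$. This fixes the windows in which $\mathsf S_i$ occurs. A union bound and (16) give $\tilde P(E)\le n^{-1+o(1)}$. By (5) and (15),

$$
P(\mathsf C_i^*)\le\frac{h\,\mathcal T_{i+1}}{\ln n}+o(1). \tag{17}
$$

Insert (17) and (6) into (14). Letting $n\to\infty$, and then $B\to\infty$ and $\epsilon\to0$, proves the Lemma. ∎

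### Supplementary note 2 | The upper bound in Theorem 1

We may assume $r\ge0$. The use of rearrangement below follows the literature on remote estimation [13,14].

Take $b$ from (2), and put $\kappa:=b/\Theta'(b)$. Define the even function

$$
f(x):=\tfrac12x^2-\kappa\,\Theta(|x|)\quad(|x|\le b),\qquad f(x):=f(b)\quad(|x|>b).
$$

The ratio $\Theta'(x)/x=1+x^2/3+x^4/15+\cdots$ increases for $x>0$. Thus $f$ increases on $[0,b]$, with $f'(b)=0$.

Since $\mathcal L\Theta=1$, we have $\mathcal Lf=1-\kappa-x^2$ for $|x|<b$. Moreover, $1-\kappa-b^2=f''(b-)\le0$. Hence $\mathcal Lf\ge1-\kappa-x^2$ almost everywhere. Itô's formula and $U_sx^2\le x^2+2s$ give

$$
U_hf-f\ge h(1-\kappa-x^2)-h^2 . \tag{18}
$$

The function $\phi:=f(b)-f$ is symmetric, nonincreasing in $|x|$, and compactly supported. Let $\mathcal K$ be the set of Borel functions $\chi:\mathbb R\to[0,f(b)]$ whose superlevel sets have the same lengths as those of $\phi$. Define

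$$
V^j(s):=\Big\langle\sup_{\chi\in\mathcal K}\langle\chi(x_s)|\mathcal G^j_0\rangle\Big\rangle .
$$

**The gain from observation.** By stationarity, $V^j(h)$ is the mean optimal payoff from the functions $U_h\chi(x_h)$ given $\mathcal G^j_h$. The corresponding payoff given $\mathcal G^j_0$ is $V^j(2h)$.

The functions $U_h\chi/f(b)$ take values in $[0,1]$ and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, finitely many of them approximate all the others on any bounded interval. Since $x_h$ is standard Gaussian, a finite subfamily approximates both payoffs to any accuracy, uniformly in $n$ and $j$. The Lemma gives

$$
\limsup_{n\to\infty}\ \min_j\,[V^j(h)-V^j(2h)]\le\lambda hf(b). \tag{19}
$$

**The loss from noise.** Let $\pi$ be the conditional density of $x_h$ given $\mathcal G^j_0$, and let $\pi^*$ be its symmetric decreasing rearrangement. The Hardy–Littlewood inequality [17] gives $\sup_\chi\int\pi\chi=\int\pi^*\phi$, with equality obtained by aligning the level sets of $\chi$ and $\pi$.

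Riesz's inequality [17] states that $\iint p_1(x)p_2(y-x)p_3(y)\,dx\,dy$ does not decrease when three nonnegative integrable functions are replaced by their symmetric decreasing rearrangements. The kernel of $U_h$ is a centred Gaussian in $y-e^{-h}x$, and rearrangement commutes with dilation. Hence $\int\pi U_h\chi\le\int\pi^*U_h\phi$ for every $\chi\in\mathcal K$.

Finally, $\int x^2\pi^*\le\operatorname{Var}\pi$, and $\langle\operatorname{Var}\pi\rangle\le1-r+2h$ by (3). With (18), every $j$ satisfies

$$
V^j(h)-V^j(2h)\ge\Big\langle\int\pi^*(U_hf-f)\Big\rangle\ge h(r-\kappa-3h).
$$

Compare this with (19) and let $h\to0$. Since $\lambda\Theta(b)=1$,

$$
\limsup_{n\to\infty}r\le\kappa+\lambda f(b)=\lambda b^2/2=R(\lambda).\qquad∎
$$

### Supplementary note 3 | A cascade that attains the bound

Now take any $b$ with $\lambda\Theta(b)>1$. Every stage has states $y\in\{-M,\dots,M\}$, and $\bar a(y)=by$.

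**The first stage.** We start with a one-stage loop whose stationary state is explicit. Let $\varphi$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon<b/2$. Write $z=a-by$, and set

$$
G(z):=\int_{z-b}^z\varphi,\qquad G_y(z):=1_{y<M}\,G(z)-1_{y>-M}\,G(-z),
$$

$$
\rho_y(z):=e^{-z^2/2}\Big[C_y+\int_z^\infty e^{s^2/2}G_y(s)\,ds\Big].
$$

For $|y|<M$, the function $G_y$ is odd and is nonnegative for $z>0$, so $C_y=\epsilon$ makes $\rho_y$ positive. For $y=\pm M$, choose $C_y$ large enough for positivity, independently of $M$.

Let $y$ jump to $y\pm1$, when that state exists, at the bounded smooth rate $\varphi(z\mp b)/\rho_y(z)$. The probability current along $a$ is $-z\rho_y-\rho_y'=G_y$, and

$$
G_y'=1_{y<M}[\varphi(z)-\varphi(z-b)]+1_{y>-M}[\varphi(z)-\varphi(z+b)] .
$$

The right side is exactly the inflow minus the outflow due to jumps. The density proportional to $\rho_y(a-by)$ is therefore stationary, and it is unique by irreducibility.

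For $|y|<M$, the total outflow is $2$, and

$$
\int(1-z^2)\rho_y=\int zG_y=b^2,\qquad\lim_{\epsilon\to0}\int\rho_y=2\Theta(b).
$$

The two end states have vanishing weight as $M\to\infty$. We can thus fix $\epsilon$ and $M$ so that the jump frequency $\nu$ is below $\lambda$, and the robustness is arbitrarily close to $b^2/[2\Theta(b)]$.

**The relays.** Insert $n-1$ further stages. Stage $j\ge2$ jumps to the current state of stage $j-1$ at rate $\Gamma=n\ln n$. A stationary state exists, because the rates are bounded and continuous and (1) confines $a$.

The jump frequency of stage $j\ge2$ is $\nu_j=\Gamma P(m^j\ne m^{j-1})$. Between two jumps of stage $j$, its predecessor must jump. Hence $\nu_j\le\nu_1=O(1)$, and

$$
P(m^n\ne m^1)\le n\nu_1/\Gamma\to0 .
$$

The bound $|a|\le|x|+bM$ gives tightness of $(a,m^1)$ and uniform integrability of $a^2$. The stationary equation for a test function of $(a,m^1)$ differs from that of the one-stage loop only on $\{m^n\ne m^1\}$. Every limit law is therefore the stationary law found above. It follows that $r$ converges to its one-stage value and $\nu_1\to\nu$.

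The rates of the first stage do not depend on $n$, so $\mathcal T_1=O(1)$. For $j\ge2$, all rates are $0$ or $\Gamma$, so

$$
\mathcal T_j=\nu_j\ln\Gamma-\Big\langle\sum_y\bar w_j\ln\bar w_j\Big\rangle\le\nu_1\ln\Gamma+2M .
$$

For large $n$ we thus have $\mathcal T\le\lambda\ln n$, and both $2M+1$ and $bM$ are below $q_n$. Letting $b$ decrease to the value in (2) gives $\liminf r_n(\lambda)\ge R(\lambda)$. This completes the proof of Theorem 1. ∎

### Supplementary note 4 | Proof of Theorem 2

**(a)** In Supplementary note 1, define $P_i$ and $\bar K_i$ with the drift $\bar g_i$. Steps 1–3 use only the chain structure, the bound on $\bar a$, and $D(P\|P_i)=\mathcal T_i\delta$. They are therefore unchanged.

In Step 4, let $\mu$ be the stationary density of $Y$. Under $\tilde P$, again remove the drift of $a$, and let $Y$ be the stationary reversible diffusion with drift $\nabla\ln\mu$.

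Put $g=(g_{i+1},g_{i+2})$. Stationarity under $P$ gives $\langle(g-\nabla\ln\mu)\cdot\nabla v\rangle=0$ for test functions $v(Y)$. The marginal current of a single stage vanishes, so $\bar g_k=\partial\ln p_k$, where $p_k$ is the density of $m^k$. Taking $v=\ln[\mu/(p_{i+1}p_{i+2})]$, we find

$$
4(\mathcal T_{i+1}+\mathcal T_{i+2})=\langle|g-\nabla\ln\mu|^2\rangle+\langle|\nabla v|^2\rangle .
$$

Thus (15) holds with $\mathcal T_{i+1}+\mathcal T_{i+2}$ in place of $\mathcal T_{i+1}$.

To replace (16), we use Stein's maximal theorem [18]. For a reversible Markov semigroup $\tilde U_t$ with stationary law $\mu$, and $1<p<\infty$, it states that

$$
\big\|\sup_t|\tilde U_tv|\big\|_{L^p(\mu)}\le C_p\|v\|_{L^p(\mu)},
$$

where $C_p$ depends only on $p$. Let $v(y)\in[0,1]$ be the $\tilde P$-probability of $\mathsf H_{i+2}$ in the first window, given $Y_0=y$. Its mean is $O(\delta\ln n)$, as before. The left side of (16), now an integral, is then $O((\delta\ln n)^{1/p})$ for every $p>1$. It is therefore at most $n^{-1+o(1)}$.

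Hence (17) holds with $\mathcal T_{i+1}+\mathcal T_{i+2}$, and the Lemma holds with $2\lambda$. Supplementary note 2 gives $\limsup r\le R(2\lambda)$.

**(b)** Put $\hat x^0:=x$, $\hat x^j_t:=\langle x_t|\mathcal G^j_t\rangle$ and $v_j:=\langle(\hat x^j)^2\rangle$. The drifts of the stages after $j$ are $\mathcal G^j$-measurable. The Kalman–Bucy equation [16] therefore contains only the innovation $\hat W^j$ of stage $j$:

$$
d\hat x^j=-\hat x^j\,dt+\frac{k_j}{\sqrt2}\,d\hat W^j,\qquad
k_j=\operatorname{Cov}(x,g_j|\mathcal G^j)=\operatorname{Cov}(\hat x^{j-1},g_j|\mathcal G^j).
$$

Conditional covariances of a stationary Gaussian process are constants. Stationarity and the Cauchy–Schwarz inequality give

$$
4v_j=k_j^2\le(v_{j-1}-v_j)\operatorname{Var}(g_j|\mathcal G^j)\le4\mathcal T_j\,(v_{j-1}-v_j).
$$

Thus $v_j\le v_{j-1}\mathcal T_j/(1+\mathcal T_j)$. Since $v_0=1$, and $r\le v_n$ by (3), the product bound follows. The second inequality follows from the concavity of $\ln[s/(1+s)]$. ∎
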